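# THE LIMITS OF UNBIASED ADAPTIVE FILTERING WITH DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the optimal estimation error depends on the regressors, NLMS is in general biased, and so is LMS once the data are correlated in time. We determine when *any* adaptive filter can avoid this bias.

Our lower bounds concern a tapped delay line, a nonlinear Lipschitz memoryless plant, and a Gaussian input whose mean and covariances are known only to lie in arbitrarily small intervals. In this setting, no filter with a summable root-mean-square start-up transient is unbiased for all inputs. For $1<\alpha,\beta<\infty$, an unbiased filter whose weights have a finite $\alpha$-th moment and whose random memory length has a finite $\beta$-th moment exists if and only if $1/\alpha+1/\beta>1$. The matching filter works for all stationary data whose sample averages satisfy a moment bound.

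For ergodic data on a finite alphabet, with no mixing assumption, we prove that a continuous function of the mean can be estimated without bias from a finite random window if and only if it is a difference of two bounded convex functions.

## 1. INTRODUCTION

The bias of adaptive filters has been studied one algorithm at a time. In this paper we ask whether the bias is a defect of the known algorithms or a necessary consequence of forgetting old data. We show that it is necessary, and we find how slowly a filter must forget in order to remove it. This section sets up the question and relates our results to earlier work.

### 1.1. Optimum linear estimation and the memory of a filter

Let $\{\boldsymbol x_k\in\mathbb R^M,\ y(k)\in\mathbb R\}$ be stationary, not necessarily with zero mean, and put

$$R=\mathrm E\,\boldsymbol x_k\boldsymbol x_k^T>0,\qquad \boldsymbol p=\mathrm E\,y(k)\boldsymbol x_k,\qquad \boldsymbol w_*=R^{-1}\boldsymbol p .$$

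The noise $v(k)=y(k)-\boldsymbol w_*^T\boldsymbol x_k$ is orthogonal to $\boldsymbol x_k$, but it usually depends on $\boldsymbol x_k$ when the plant is nonlinear. Nascimento [11] showed that NLMS can then be biased even for iid data and vanishing step-size. LMS is unbiased for iid data, but loses this property for correlated data [20].

To cover arbitrary algorithms, we consider the weight vector $\boldsymbol w$ produced at time $0$. Let $D_t$ denote the latest $t$ data pairs. A filter may use random numbers $\omega$, independent of the data, and any amount of computation. We write $\|\cdot\|$ for the Euclidean norm and $\|\boldsymbol z\|_\alpha=(\mathrm E\|\boldsymbol z\|^\alpha)^{1/\alpha}$. We describe memory in two ways.

**Fading memory.** A filter switched on $t$ samples ago outputs a measurable function $\boldsymbol w^{(t)}$ of $(D_t,\omega)$. If these outputs have finite second moments and converge in mean square, their limit $\boldsymbol w$ is the steady state, and

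$$d(t)\triangleq\|\boldsymbol w-\boldsymbol w^{(t)}\|_2$$

is the *transient*. Every algorithm that forgets its initial condition exponentially in mean square has $\sum_t d(t)<\infty$.

**Random memory.** The filter reads the past backwards and stops after $N$ pairs, where $N<\infty$ almost surely. The event $\{N=t\}$, and the output $\boldsymbol w$ on this event, are determined by $(D_t,\omega)$. Thus $N$ may depend on the data.

In both cases the filter is *unbiased* if $\mathrm E\,\boldsymbol w=\boldsymbol w_*$. Its mean-square deviation (MSD) is $\mathrm E\|\boldsymbol w-\boldsymbol w_*\|^2$.

Our lower bounds use an extension of the saturation example of [11]:

$$\boldsymbol x_k=[\,s(k)\ \cdots\ s(k-M+1)\,]^T,\qquad y(k)=f(s(k)). \tag{1}$$

Here $f$ is Lipschitz and is not of the form $f(s)=cs$. The input $s$ is stationary and Gaussian, with mean $h$ and covariances $r_0,r_1,\dots$. We write $\theta=(h,r_0,r_1,\dots)$. Given positive numbers $\epsilon_j$ with $\epsilon_0+2\sum_{j\ge1}\epsilon_j\le\frac12$, define the box

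$$\mathcal B=\{\theta:\ |h|\le\epsilon_0,\ \ |r_0-1|\le\epsilon_0,\ \ |r_j|\le\epsilon_j\ \text{ for } j\ge1\}. \tag{2}$$

All inputs in $\mathcal B$ have spectral density between $1/2$ and $3/2$. The $\epsilon_j$ may decrease as fast as we like, and the filter may know both $f$ and $\mathcal B$. The following statement combines Theorems 2 and 3 with Section 3.

**Main result.** *Consider model (1), any box (2), and $1<\alpha,\beta<\infty$.*

- *No fading-memory filter is unbiased with $\sum_td(t)<\infty$ throughout $\mathcal B$. There is an unbiased one with $d(t)=O(1/t)$.*
- *A random-memory filter that is unbiased with $\mathrm E\|\boldsymbol w\|^\alpha<\infty$ and $\mathrm E N^\beta<\infty$ throughout $\mathcal B$ exists if and only if*

$$\frac1\alpha+\frac1\beta>1 .$$

For example, an unbiased filter with finite MSD can have $\mathrm EN^\beta<\infty$ on $\mathcal B$ for any given $\beta<2$, but not for $\beta=2$.

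### 1.2. Earlier results on bias and its removal

The bias of constant-gain LMS with correlated data is analyzed in [20, 4, 10]. For linear stochastic approximation with Markov data, Huo, Chen and Xie [6] expand the bias in powers of the step-size and cancel any fixed number of terms by extrapolation. Recent work treats nonlinear and two-timescale recursions [22, 8]. These results on bias concern specified recursions. The minimax lower bounds of [10] apply to all algorithms, but they concern the squared error.

Our construction uses the randomized telescoping of McLeish [9] and of Rhee and Glynn [17], with the half-sample differences that Blanchet and Glynn [2] use for iid samples. Related estimators were applied to Markov data in [3]. That device is not new. Our contribution is to prove that its trade-off between error and memory cannot be improved by any filter, and to find exactly what can be estimated without mixing.

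The classical obstructions to unbiased estimation [5, 1] concern a fixed number of iid samples. They do not apply to unbounded memory, as LMS with iid data shows. Our lower bounds combine Price's identity [15] with a score estimate in the spirit of the sequential Cramér–Rao bound [21]. The spectral perturbation in Theorem 1 is akin to those in [14]. A link between differences of convex functions and sums of Jensen gaps along martingales appears in [7].

## 2. UNBIASED FILTERS WITH DEPENDENT NOISE

We first prove two lemmas on Gaussian inputs and use them to obtain the lower bounds. We then construct the matching filter and treat data without mixing.

### 2.1. Gaussian results

Number the input samples backwards, $s_i=s(1-i)$. In model (1), $D_t$ is a function of $s_1,\dots,s_{t+M-1}$. Let $C_T$ be the covariance matrix of $s_1,\dots,s_T$, let $\boldsymbol 1$ be the vector of ones, and define

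$$\mathcal L\triangleq\sum_{j\ge0}\frac{\partial}{\partial r_j}-\frac12\frac{\partial^2}{\partial h^2}.$$

**Lemma 1.** *Let $G$ be a function of $s_1,\dots,s_T$ and $\omega$. Fix $\theta$ with $C_T>0$. Assume that $G$ is integrable for some Gaussian input whose covariance matrix exceeds $C_T$ by a positive definite matrix.*

*(i) $\mathrm E\,G$ is smooth in $(h,r_0,\dots,r_{T-1})$ near $\theta$, and $\mathcal L\,\mathrm E\,G=0$.*

*(ii) Assume also that the spectral density is at least $1/2$ and that $\|G\|_\alpha<\infty$ for some $\alpha>1$. Write $s_i=s_i'+e_i/2$, with $e_i$ iid standard Gaussian and independent of the Gaussian process $s'$. Then, for $J\ge1$,*

$$\sum_{j\ge J}\frac{\partial\,\mathrm E\,G}{\partial r_j}=4\,\mathrm E[G\,Z_T],\qquad Z_T\triangleq\sum_{\substack{1\le i<i'\le T\\ i'-i\ge J}}e_ie_{i'} . \tag{3}$$

*(iii) We have $Z_T=0$ for $T\le J$, and $\|Z_T\|_2\le T$. If $N$ is a finite stopping time for $(\omega,s_1,s_2,\dots)$ and $\beta>1$, then $\|Z_N\|_\beta\le c_\beta\|N\|_\beta$, where $c_\beta$ depends only on $\beta$.*

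**Proof.** Let $\phi$ be the density of $(s_1,\dots,s_T)$. Near $\theta$, each derivative of $\phi$ in the parameters is bounded by a constant times the Gaussian density with the larger covariance. We may therefore differentiate under the integral.

The derivative of $\phi$ along a symmetric perturbation $D$ of $C_T$ is $\frac12\sum_{i,i'}D_{ii'}\partial_i\partial_{i'}\phi$ [15], and $\partial_h\phi=-\sum_i\partial_i\phi$. Increasing all $r_j$ equally corresponds to $D=\boldsymbol 1\boldsymbol 1^T$. This proves (i).

For $j\ge1$ we have $\partial_{r_j}\phi=\sum_i\partial_i\partial_{i+j}\phi$. The density $\phi$ is the convolution of the densities of $s'$ and $e/2$. Applying $\partial_i\partial_{i+j}$ to the second factor multiplies it by $4e_ie_{i+j}$. Fubini's theorem, which applies by Hölder's inequality, gives (3).

The sum $Z_T$ has at most $T^2$ orthonormal terms, and none if $T\le J$. For the last claim, write $e_i=B_i-B_{i-1}$ for a Brownian motion $B$, and include $s'$ and $\omega$ in its filtration at time zero. Then $N$ is a stopping time, and

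$$Z_N=\int_0^N B_{\max(\lceil u\rceil-J,\,0)}\,dB_u .$$

Let $B^*=\max_{u\le N}|B_u|$. The Burkholder–Davis–Gundy inequality [16] bounds the $L^q$ norm of the maximum of a continuous local martingale started at zero by a constant times the $L^q$ norm of the square root of its quadratic variation. Using it twice,

$$\|Z_N\|_\beta\le c\,\|N^{1/2}B^*\|_\beta\le c\,\|N\|_\beta^{1/2}\|B^*\|_{2\beta}\le c_\beta\|N\|_\beta .\qquad\diamondsuit$$

The mean of a statistic with bounded memory thus solves a heat equation. The Wiener solution does not.

**Lemma 2.** *In model (1), $\boldsymbol w_*$ is a smooth function of $(h,r_0,\dots,r_{M-1})$ on the set $C_M>0$. For each fixed covariance, $\mathcal L\boldsymbol w_*$ vanishes only at isolated values of $h$.*

**Proof.** Put $m(h)=\mathrm E f(s(k))$, which is analytic in $h$, and let $\boldsymbol c$ be the first column of $C_M$. Gaussian integration by parts gives

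$$R=C_M+h^2\boldsymbol 1\boldsymbol 1^T,\qquad \boldsymbol p=m'(h)\,\boldsymbol c+h\,m(h)\,\boldsymbol 1 .$$

By Lemma 1(i), both are smooth and are annihilated by $\mathcal L$. Applying $\mathcal L$ to $R\boldsymbol w_*=\boldsymbol p$ gives

$$R\,\mathcal L\boldsymbol w_*=(\partial_hR)\,\partial_h\boldsymbol w_*=2h\,\psi'(h)\,\boldsymbol 1,\qquad \psi\triangleq\boldsymbol 1^T\boldsymbol w_* . \tag{4}$$

Since $\psi$ is real analytic in $h$, it suffices to show that it is not constant.

Let $\kappa=\boldsymbol 1^TC_M^{-1}\boldsymbol 1$. The Cauchy–Schwarz inequality gives $\kappa\ge1/r_0$. Multiplying $R\boldsymbol w_*=\boldsymbol p$ by $\boldsymbol 1^TC_M^{-1}$, we obtain

$$(1+\kappa h^2)\,\psi=m'+\kappa h\,m .$$

If $\psi$ were constant, this differential equation would give $m(h)-\psi h=c\,e^{-\kappa h^2/2}$. The left side is the convolution of $f_0(s)=f(s)-\psi s$ with the Gaussian law of variance $r_0$.

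Gaussian convolution is injective on tempered distributions, so we may cancel a Gaussian factor of variance $1/\kappa$. The convolution of $f_0$ with the Gaussian law of variance $r_0-1/\kappa\ge0$ is then a multiple of the Dirac mass. It is also a continuous function, so it is zero. Hence $f_0=0$, contrary to the assumption on $f$. $\diamondsuit$

### 2.2. Lower bounds for arbitrary filters

The first consequence is quantitative. Fix $0<\epsilon\le\frac12$. Let $\mathcal C$ be the class of Gaussian inputs with finitely many nonzero $r_j$, with $|h|\le\epsilon$, and with spectral density in $[1-\epsilon,1+\epsilon]$.

**Theorem 1.** *In model (1) there is $c=c(f,M,\epsilon)>0$ such that, for every $t\ge1$ and every function $\boldsymbol w^{(t)}$ of $(D_t,\omega)$ that is integrable on $\mathcal C$,*

$$\sup_{\mathcal C}\|\mathrm E\,\boldsymbol w^{(t)}-\boldsymbol w_*\|\ge c/t .$$

**Proof.** It suffices to consider large $t$, since an estimator may ignore samples. Put $T=t+M-1$ and

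$$q_j=2\,(1-|j|/2T)_+-(1-|j|/T)_+ .$$

Then $q_j=1$ for $|j|\le T$. The Fourier transform of $q$ is a difference of multiples of Fejér kernels, and its values lie in $[-T,4T]$. Hence the inputs with

$$r_j=\delta_{j0}+\tau q_j,\qquad 0\le\tau\le\tau_0\triangleq\epsilon/(8T),\qquad |h|\le\epsilon$$

belong to $\mathcal C$, and their spectral densities are at most $1+\epsilon/2$. White noise of variance $1+\epsilon$ supplies the larger covariance required in Lemma 1. On this family, the bias $\boldsymbol b=\mathrm E\,\boldsymbol w^{(t)}-\boldsymbol w_*$ therefore satisfies

$$\left(\partial_\tau-\tfrac12\partial_h^2\right)\boldsymbol b=-\mathcal L\boldsymbol w_* . \tag{5}$$

By Lemma 2 there are an interval $I\subset(-\epsilon,\epsilon)$, a unit vector $\boldsymbol z$ and $c_0>0$, all independent of $t$, such that $\boldsymbol z^T\mathcal L\boldsymbol w_*\ge c_0$ on $I\times[0,\tau_0]$ for large $t$. Fix smooth probability densities $\chi_1$ and $\chi_2$, compactly supported inside $I$ and $(0,1)$. Integrating (5) by parts against $\chi_1(h)\chi_2(\tau/\tau_0)/\tau_0$ gives

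$$c_0\le\sup\|\boldsymbol b\|\left(\frac1{\tau_0}\int|\chi_2'|+\frac12\int|\chi_1''|\right).$$

The last factor is $O(t)$. $\diamondsuit$

Lemma 3 below shows that the order $1/t$ is attained. For a constant-gain algorithm, suppose that $d(t)\le Ke^{-\mu t}$ on $\mathcal C$, with $K$ independent of $\mu$. Taking $t=\lceil2\mu^{-1}\log(1/\mu)\rceil$ shows that its worst steady-state bias is at least of order $\mu/\log(1/\mu)$ as $\mu\to0$. No extrapolation scheme with such a transient can reach order $\mu^2$ uniformly over $\mathcal C$.

Theorem 1 uses inputs with long correlation times. The next theorem shows that no prior bound on the decay of the correlations permits both fast forgetting and exact unbiasedness.

We give $\mathcal B$ the product topology, in which it is compact. A subset is *meager* if it is covered by countably many closed sets with empty interior. By Baire's theorem, the complement of a meager set is dense.

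**Theorem 2.** *Consider model (1), any box (2), and any filter.*

*(a) For a fading-memory filter, the set of $\theta\in\mathcal B$ at which $\sum_td(t)<\infty$ and $\mathrm E\,\boldsymbol w=\boldsymbol w_*$ is meager.*

*(b) Let $1<\alpha,\beta<\infty$ and $1/\alpha+1/\beta\le1$. For a random-memory filter, the set of $\theta\in\mathcal B$ at which $\|\boldsymbol w\|_\alpha<\infty$, $\|N\|_\beta<\infty$ and $\mathrm E\,\boldsymbol w=\boldsymbol w_*$ is meager.*

**Proof.** There are three tasks:

1. Cover the set in question by closed sets on which the moments are uniformly bounded.
2. Show that distant covariances have little total influence on the mean weight vector.
3. Pass to the limit in the heat equation and contradict Lemma 2.

*Task 1.* In case (a), let $G_\ell$ be the average of $\boldsymbol w^{(t)}$ over $2^\ell\le t<2^{\ell+1}$. Put $H_0=G_0$ and $H_\ell=G_\ell-G_{\ell-1}$. Then $H_\ell$ uses at most $T_\ell=2^{\ell+1}+M$ input samples. Define

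$$\Phi(\theta)=\sum_{\ell\ge0}T_\ell\|H_\ell\|_2 .$$

Since $2^\ell\|G_\ell-\boldsymbol w\|_2\le\sum_{2^\ell\le t<2^{\ell+1}}d(t)$, a summable transient implies $\Phi<\infty$.

In case (b), decrease $\beta$ so that $1/\alpha+1/\beta=1$. Let $N$ count input samples, which increases it by $M-1$. Set $\boldsymbol w=\boldsymbol 0$ if the filter never stops, and define

$$G_\ell=\boldsymbol w\,1_{\{N\le\ell\}},\qquad \Phi(\theta)=\|\boldsymbol w\|_\alpha+\|N\|_\beta .$$

By Fatou's lemma, the mean of a nonnegative function of $\omega$ and finitely many samples is lower semicontinuous in $\theta$. So is a series of such means. In both cases, therefore, the set $\{\Phi\le K\}$ is closed.

On this set $\boldsymbol u_\ell=\mathrm E\,G_\ell$ is continuous. Indeed, the finite-dimensional laws vary continuously in total variation, and $G_\ell$ has a uniformly bounded moment of order greater than one.

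Moreover, $\boldsymbol u_\ell$ converges uniformly on this set to a limit $\boldsymbol u$. The error is at most $K/T_{\ell+1}$ in case (a), and at most $K\,\mathrm P(N>\ell)^{1/\beta}\le K^2/\ell$ in case (b). Hence the sets

$$A_K=\{\theta\in\mathcal B:\ \Phi\le K,\ \boldsymbol u=\boldsymbol w_*\},\qquad K=1,2,\dots,$$

are closed, and they cover the set in the statement.

Suppose that some $A_K$ has nonempty interior. It then contains a product $\mathcal B'$ of nondegenerate intervals. By Lemma 2 we may shrink finitely many of these intervals so that

$$\boldsymbol z^T\mathcal L\boldsymbol w_*\ge c_0>0\quad\text{on }\mathcal B' \tag{6}$$

for a fixed unit vector $\boldsymbol z$.

*Task 2.* Let $\theta\in\mathcal B'$ have $r_0$ in the interior of its interval. Increasing $r_0$ slightly gives the larger covariance required in Lemma 1. Apply (3) to each $H_\ell$ in case (a). In case (b), apply it to each $\boldsymbol w\,1_{\{N=T\}}$ and sum over $T\le\ell$, obtaining

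$$\sum_{j\ge J}\partial_{r_j}\boldsymbol u_\ell=4\,\mathrm E\left[\boldsymbol w\,1_{\{J<N\le\ell\}}Z_N\right].$$

Hölder's inequality and Lemma 1(iii) now give, for all $\ell$,

$$\Big\|\sum_{j\ge J}\partial_{r_j}\boldsymbol u_\ell\Big\|\le\eta_J(\theta)\triangleq
\begin{cases}4\sum_{i:\,T_i>J}T_i\|H_i\|_2&\text{in case (a)},\\[2pt] 4c_\beta K\,\|\boldsymbol w\,1_{\{N>J\}}\|_\alpha&\text{in case (b)}.\end{cases} \tag{7}$$

The functions $\eta_J$ are uniformly bounded on $\mathcal B'$ and tend to zero pointwise as $J\to\infty$.

*Task 3.* Let $\Pi$ be a product probability measure on $\mathcal B'$ whose factors have smooth densities, compactly supported inside their intervals. Fix $J\ge M$ and put

$$\mathcal L_J=\sum_{j<J}\partial_{r_j}-\tfrac12\partial_h^2 .$$

Since $\mathcal L\boldsymbol u_\ell=0$, inequality (7) gives $\|\mathcal L_J\boldsymbol u_\ell\|\le\eta_J$.

The operator $\mathcal L_J$ involves finitely many variables. Integration by parts in these variables, together with the uniform convergence $\boldsymbol u_\ell\to\boldsymbol w_*$, gives

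$$\lim_{\ell\to\infty}\int\mathcal L_J\boldsymbol u_\ell\,d\Pi=\int\mathcal L_J\boldsymbol w_*\,d\Pi=\int\mathcal L\boldsymbol w_*\,d\Pi .$$

By (6), $c_0\le\int\eta_J\,d\Pi$ for every $J\ge M$. The right side tends to zero by dominated convergence, a contradiction. $\diamondsuit$

Three remarks describe the scope of the theorem.

- Inputs with finitely many nonzero $r_j$ are uniformly mixing and dense in $\mathcal B$. Since each $A_K$ is closed and differs from $\mathcal B$, unbiasedness with a uniform bound on $\Phi$ already fails on these inputs.
- The unknown mean can be traded for a non-Gaussian input. Let $f$ be odd, and multiply $s(k)$ by iid random signs. The data then have zero mean, and the first entry of $\boldsymbol w_*$ is the Wiener solution of (1) with $M=1$. Including the signs in $\omega$ shows that Theorems 1 and 2 hold for these data too.
- Uncertainty at arbitrarily large lags is needed. If $r_j=0$ beyond a known lag, then a sufficiently decimated data stream is iid, and LMS with a small step-size is unbiased on it.

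### 2.3. An unbiased filter

We return to general stationary data. Let $\boldsymbol\xi_k=(\boldsymbol x_k\boldsymbol x_k^T,\ y(k)\boldsymbol x_k)$, regarded as a vector, and let $\bar{\boldsymbol\xi}_t$ be an average of $t$ consecutive terms. Given $\alpha>1$, we assume that for some $\nu>2\alpha$ and $K_0<\infty$,

$$\|\bar{\boldsymbol\xi}_t-(R,\boldsymbol p)\|_\nu\le K_0\,t^{-1/2}\qquad\text{for all }t\ge1. \tag{8}$$

The filter does not know $R$, $K_0$ or any mixing time.

The building block is a block form of NLMS with data reuse. Fix $a>0$. For a window $I$ of $t$ samples, let $(A,\boldsymbol b)$ be the average of $\boldsymbol\xi_k$ over $I$. Starting from zero, repeat

$$\boldsymbol w\leftarrow\boldsymbol w+\frac{\boldsymbol b-A\boldsymbol w}{a+\operatorname{tr}A} \tag{9}$$

$J_t=\lceil(1+\log t)^2\rceil$ times, and call the result $W(I)$.

**Lemma 3.** *Under (8),*

$$W(I)=\boldsymbol w_*+\frac1t\sum_{k\in I}R^{-1}\boldsymbol x_kv(k)+\boldsymbol\rho,\qquad\|\boldsymbol\rho\|_\alpha\le K_1/t .$$

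*The constant $K_1$ depends only on $M,a,\alpha,\nu,K_0$ and on upper bounds for $\|R^{-1}\|$ and $\|(R,\boldsymbol p)\|$.*

**Proof.** Let $\delta=\|(A,\boldsymbol b)-(R,\boldsymbol p)\|$ and $\delta_0=\lambda_{\min}(R)/2$. The average of $\boldsymbol x_kv(k)$ over $I$ is $\boldsymbol b-A\boldsymbol w_*$, whose norm is $O(\delta)$.

If $\delta\le\delta_0$, iteration (9) contracts towards $A^{-1}\boldsymbol b$ by a fixed factor smaller than one. After $J_t$ steps its error is $O(1/t)$. Also,

$$A^{-1}\boldsymbol b-\boldsymbol w_*-R^{-1}(\boldsymbol b-A\boldsymbol w_*)=(A^{-1}-R^{-1})(\boldsymbol b-A\boldsymbol w_*)=O(\delta^2).$$

If $\delta>\delta_0$, we use that the linear part of (9) has norm at most one, so that $\|W(I)\|\le J_t\|\boldsymbol b\|/a$. Then $\|\boldsymbol\rho\|=O(J_t\delta)=O(J_t\delta^{\nu/\alpha})$.

Combining the two cases with (8) gives $\|\boldsymbol\rho\|_\alpha=O(t^{-1}+J_t\,t^{-\nu/(2\alpha)})=O(1/t)$. $\diamondsuit$

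Choose a nominal window length $n$, which plays the role of $1/\mu$. Let $I_\ell$ consist of the latest $n2^\ell$ samples. For $\ell\ge1$, let $I_\ell'$ and $I_\ell''$ be its two halves. Put $\Delta_0=\boldsymbol 0$ and

$$\Delta_\ell=W(I_\ell)-\tfrac12\big(W(I_\ell')+W(I_\ell'')\big),\qquad\ell\ge1 .$$

Fix $0<\lambda<1$ and $\gamma>1$. Independently of the data, draw a level $L$ with probabilities $\pi_0=1-\lambda$ and $\pi_\ell=\lambda(2^\gamma-1)2^{-\gamma\ell}$ for $\ell\ge1$. The filter is

$$\boldsymbol w=W(I_0)+\Delta_L/\pi_L,\qquad N=n2^L . \tag{10}$$

**Theorem 3.** *Let $1<\alpha,\beta<\infty$ satisfy $1/\alpha+1/\beta>1$, and choose $\beta<\gamma<\alpha/(\alpha-1)$. For all stationary data with $R>0$ that satisfy (8), the filter (10) has the following properties, with constants independent of $n$.*

*Average value:*
$$\mathrm E\,\boldsymbol w=\boldsymbol w_* .$$

*Deviation:*
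$$\Big\|\boldsymbol w-\boldsymbol w_*-\frac1n\sum_{k\in I_0}R^{-1}\boldsymbol x_kv(k)\Big\|_\alpha=O(1/n).$$

*Memory and cost: $\mathrm EN^\beta<\infty$ and $\mathrm EN\le(1+c_\gamma\lambda)n$. Given access to the past samples, one output takes $O(Mn\log^2(2n))$ operations on average.*

*If $\alpha=2$, the fading-memory filter $\boldsymbol w=W(I_0)+\sum_{\ell\ge1}\Delta_\ell$ has the same average value and deviation bound, and has $d(t)=O(1/t)$ for $t\ge n$.*

**Proof.** The constant and linear terms in Lemma 3 cancel in $\Delta_\ell$. Hence

$$\|\Delta_\ell\|_\alpha\le 3K_1/(n2^\ell). \tag{11}$$

Since $\gamma(\alpha-1)<\alpha$,

$$\mathrm E\|\Delta_L/\pi_L\|^\alpha=\sum_{\ell\ge1}\pi_\ell^{1-\alpha}\,\mathrm E\|\Delta_\ell\|^\alpha=O(n^{-\alpha}).$$

With Lemma 3, this proves the deviation bound.

By stationarity, both halves of $I_\ell$ have the law of $I_{\ell-1}$, so $\mathrm E\Delta_\ell=\mathrm EW(I_\ell)-\mathrm EW(I_{\ell-1})$. The halves need not be independent. Therefore

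$$\mathrm E\,\boldsymbol w=\mathrm EW(I_0)+\sum_{\ell\ge1}\mathrm E\Delta_\ell=\lim_{\ell\to\infty}\mathrm EW(I_\ell)=\boldsymbol w_* .$$

The memory bounds follow from $\gamma>\beta>1$. One step of (9) takes $O(Mt)$ operations if $A\boldsymbol w$ is computed as the average of $\boldsymbol x_k(\boldsymbol x_k^T\boldsymbol w)$. Summing $\pi_\ell Mn2^\ell J_{n2^\ell}$ gives the cost bound.

For the fading-memory filter, let $\boldsymbol w^{(t)}$ keep the terms with $n2^\ell\le t$, and let it be zero for $t<n$. The claims follow from (11) and the same telescoping sum. $\diamondsuit$

Refreshing (10) once every $n$ samples costs $O(M\log^2(2n))$ operations per sample on average.

Suppose that $\alpha=2$ and that $\Lambda=\sum_{k\in\mathbb Z}\mathrm E\,v(0)v(k)\boldsymbol x_0\boldsymbol x_k^T$ converges absolutely. The deviation bound then gives

$$\mathrm{MSD}=\frac1n\operatorname{tr}(R^{-1}\Lambda R^{-1})+o(1/n).$$

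This is the asymptotic variance of least squares on $n$ samples. The mean memory can be brought arbitrarily close to $n$, in ratio, by taking $\lambda$ small.

### 2.4. Data without mixing

Ergodicity alone gives no rate in (8). Nevertheless, some quantities can still be estimated without bias, and we can say exactly which.

Let the data take values in a finite alphabet, and let $\boldsymbol\xi_k$ be any fixed vector-valued function of the $k$-th datum. Let $Q$ be the relative interior of the convex hull of its possible values. Call a process *admissible* if it is stationary and ergodic and $\mathrm E\boldsymbol\xi_0\in Q$. Call $g:Q\to\mathbb R$ *estimable* if a single random-memory filter has $\mathrm E|w|<\infty$ and $\mathrm Ew=g(\mathrm E\boldsymbol\xi_0)$ for every admissible process.

**Theorem 4.** *Let $g:Q\to\mathbb R$ be continuous.*

*(a) The function $g$ is estimable if and only if it is the difference of two bounded convex functions on $Q$.*

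*(b) If the filter also has $\mathrm E|w|^\alpha<\infty$ for a fixed $\alpha>1$ and every admissible process, then $g$ is affine.*

**Proof.** *Sufficiency in (a).* Let $g=g_1-g_2$. Extend each $g_i$ to the closure of $Q$ by lower limits, which preserves convexity and boundedness. Use (10) with $W(I)$ equal to $g$ of the average of $\boldsymbol\xi_k$ over $I$, and with any positive probabilities $\pi_\ell$.

The part $\Delta_\ell^{(i)}$ of $\Delta_\ell$ that comes from $g_i$ is nonpositive, by convexity. Its absolute means therefore telescope:

$$\sum_{\ell\ge1}\mathrm E|\Delta_\ell^{(i)}|=\sum_{\ell\ge1}\Big(\mathrm Eg_i(\bar{\boldsymbol\xi}_{n2^{\ell-1}})-\mathrm Eg_i(\bar{\boldsymbol\xi}_{n2^\ell})\Big)\le\sup g_i-\inf g_i .$$

Thus $\mathrm E|w|<\infty$. By the ergodic theorem and bounded convergence, $\mathrm Ew=\lim_\ell\mathrm Eg(\bar{\boldsymbol\xi}_{n2^\ell})=g(\mathrm E\boldsymbol\xi_0)$.

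*A uniform bound.* Let $\mathcal S$ be the compact set of all stationary laws, with the topology of convergence of finite-dimensional distributions. The ergodic laws form a dense $G_\delta$ subset [12]. So do the admissible laws, since the condition on the mean is open and dense.

Put $w=0$ when $N=\infty$. For any nonnegative function $\varphi$ with $\varphi(0)=0$, the mean $\mathrm E_P\varphi(w)$ is a series of probabilities of finite words with nonnegative coefficients. It is therefore affine and lower semicontinuous in $P\in\mathcal S$.

Suppose that $\mathrm E_P|w|^\alpha<\infty$ for all admissible $P$, where $\alpha\ge1$. By Baire's theorem, this moment is at most some $K$ on a neighborhood of some $P_0\in\mathcal S$. For a small fixed $\eta>0$, the neighborhood contains $(1-\eta)P_0+\eta P$ for every $P\in\mathcal S$. Hence

$$\sup_{P\in\mathcal S}\mathrm E_P|w|^\alpha\le K/\eta . \tag{12}$$

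*Necessity in (a).* Let $w^\pm$ be the positive and negative parts of $w$. For $\boldsymbol m\in Q$ define

$$U_\pm(\boldsymbol m)=\sup\{\mathrm E_Pw^\pm:\ P\in\mathcal S,\ \mathrm E_P\boldsymbol\xi_0=\boldsymbol m\}.$$

These functions are bounded by (12). They are concave because $\mathcal S$ is convex, and so they are continuous on $Q$.

Given $P\in\mathcal S$ with mean $\boldsymbol m$, take admissible $P_j\to P$, with means $\boldsymbol m_j\to\boldsymbol m$. Lower semicontinuity and unbiasedness give

$$\mathrm E_Pw^+\le\liminf_j\big(g(\boldsymbol m_j)+\mathrm E_{P_j}w^-\big)\le g(\boldsymbol m)+U_-(\boldsymbol m).$$

Thus $U_+\le g+U_-$. By symmetry, $U_-\le-g+U_+$. Hence $g=(-U_-)-(-U_+)$, as required.

*Part (b).* Let $P$ be a mixture of two admissible laws, and take admissible $P_j\to P$. Both $\mathrm E[w1_{\{N\le t\}}]$ and the probability of $\{N>t\}$ are continuous in the law. By (12) and Hölder's inequality,

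$$\limsup_j|\mathrm E_{P_j}w-\mathrm E_Pw|\le2(K/\eta)^{1/\alpha}P(N>t)^{1-1/\alpha}.$$

Letting $t\to\infty$ gives $\mathrm E_Pw=g(\mathrm E_P\boldsymbol\xi_0)$. The left side is the corresponding mixture of the two values of $g$. Every point of $Q$ is the mean of an iid law, so $g$ is affine. $\diamondsuit$

The sufficiency argument does not need a finite alphabet. A function that is smooth near a compact convex set becomes convex on that set after adding a large quadratic. Hence the regularized solution $(R+aI)^{-1}\boldsymbol p$ can be estimated without bias for all bounded stationary ergodic data. The same holds for $\boldsymbol w_*$ if, in addition, the average of $\boldsymbol x_k\boldsymbol x_k^T$ over any $n$ consecutive samples is bounded below by a fixed positive definite matrix.

Some such excitation condition is necessary. For scalar data $(x,y)\in\{(0,0),(1,1),(1,-1)\}$, we have $w_*=p/R$ on the triangle $|p|<R<1$. A bounded convex function on the interior of a polytope extends continuously to the polytope [18, Thm. 10.3], whereas $p/R$ has no limit at the origin. By Theorem 4, $w_*$ is not estimable.

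## 3. VERIFICATION

We now check that Theorem 3 covers the inputs used in the lower bounds, and we illustrate both arguments with exact computations.

**Gaussian inputs.** In model (1), each coordinate of $\boldsymbol\xi_k$ is a locally Lipschitz function of $\boldsymbol x_k$, with gradient $O(1+\|\boldsymbol x_k\|)$. Let $S$ be the sum of $t$ consecutive values of one coordinate, written as a function of a standard Gaussian vector. Each input sample enters at most $M$ terms, and the spectral density is at most $3/2$. Therefore

$$\|\nabla S\|^2\le c\sum_{k=1}^t(1+\|\boldsymbol x_k\|^2).$$

The Gaussian Poincaré inequality $\|S-\mathrm ES\|_\nu\le c_\nu\|\nabla S\|_\nu$ [13] gives (8) for every $\nu\ge2$, uniformly on $\mathcal B$ and on $\mathcal C$. This completes the proof of the main result. With Lemma 3, it also shows that Theorem 1 is sharp.

**Uniformly mixing data.** For a centered stationary sequence with a finite $\nu$-th moment, $\nu\ge2$, and maximal correlation coefficients satisfying $\sum_i\rho(2^i)^{2/\nu}<\infty$, the partial sums have $L^\nu$ norm $O(\sqrt t)$ [19]. The uniform mixing coefficient $\phi$ satisfies $\rho\le2\sqrt\phi$. Hence (8) holds for data with finite moments of order $2\nu$ that are uniformly mixing at any polynomial rate.

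**The heat equation.** Take $M=1$ and $f(s)=\sin s$. Then

$$R=r_0+h^2,\qquad p=e^{-r_0/2}(h\sin h+r_0\cos h).$$

Direct differentiation confirms that $\mathcal LR=\mathcal Lp=0$. Their ratio is $w_*=e^{-r_0/2}(1-h^2/2)+O(h^4)$, and (4) gives

$$\mathcal Lw_*=-2e^{-r_0/2}h^2/r_0+O(h^4).$$

This is nonzero for small $h\ne0$, as Lemma 2 requires.

**The exponent two.** Apply the construction to $g(m)=m^2$, with iid equiprobable signs as data, and put $t_\ell=n2^\ell$. Then $\mathrm EW(I_0)=1/n$ and, for $\ell\ge1$,

$$\mathrm E\Delta_\ell=-\frac1{t_\ell},\qquad \mathrm E\Delta_\ell^2=\frac{3-2/t_\ell}{t_\ell^2}.$$

The corrections remove the bias $1/n$ exactly. The second moment of the randomized correction is at least $2\sum_{\ell\ge1}(\pi_\ell t_\ell^2)^{-1}$, whereas $\mathrm EN^2=\sum_\ell\pi_\ell t_\ell^2$. No choice of probabilities makes both series finite. Theorem 2 shows that, for the Wiener solution in model (1), every other filter meets the same obstruction.

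## 4. CONCLUSION

For a nonlinear Lipschitz memoryless plant driven by a Gaussian input with uncertain mean and covariances, steady-state bias cannot be removed by any algorithm that forgets exponentially in mean square. This holds however fast the correlations are known to decay. The bias can be removed with a transient of order $1/t$, or with a random memory under the sharp condition $1/\alpha+1/\beta>1$, and doing so does not change the leading term of the MSD. Without mixing, on finite alphabets, the continuous functions of the mean that remain estimable are exactly the differences of bounded convex functions.

All these results concern stationary data, and we have not analyzed tracking. The lower bounds also do not cover inputs known to be both Gaussian and of exactly zero mean.
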